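# Nonlinear SGD and the Length of Descent Paths: Exact Tails under the Step Size a/t

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear stochastic gradient descent (SGD) passes each noisy gradient through a bounded map, such as clipping, normalization or sign. With the step size $a/(t+1)$, its error can be asymptotically normal even under heavy-tail noise. We determine the probability that the error at iteration $t$ still exceeds a fixed level. It equals $\exp(-t^{1/(1+\Lambda)+o(1)})$, where $\Lambda\ge1$ is the limiting worst-case ratio of the length of a noiseless descent path to the distance it covers. The exponent does not depend on $a$, on the clipping level, or on the thickness of the noise tail. It is at most $1/2$. It has a dimension-free lower bound for clipped and normalized SGD, while for sign SGD it can decay polynomially with the dimension, even at condition number $3$. For clipped and normalized SGD under power-law noise, we find the logarithm of the probability up to a factor $1+o(1)$, for every smooth strongly convex cost. For quadratic costs this gives a large deviations principle with speed $t^{1/(1+\Lambda)}\ln\ln t$ and a rate function that depends on the initial point.

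## 1 Introduction

Jakovetić, Bajović, Sahu, Kar, Milošević and Stamenković [1] study SGD with a generic component-wise or joint nonlinearity, for strongly convex costs and symmetric heavy-tail noise. Two of their results motivate this paper. The first is local: for component-wise nonlinearities and the step size $a/(t+1)$ with $a$ large enough, the error multiplied by $\sqrt t$ is asymptotically normal [1, Theorem 3.3]. The second is a worst-case estimate in their mean squared error analysis [1, Lemma 5.2]. It says that the iterates drift away by at most a multiple of the sum of the step sizes, which for this schedule is of order $\ln t$.

We ask whether such logarithmic excursions are only a feature of the proof, or whether they leave a trace in the distribution of the last iterate. We show that they determine its tail.

The mechanism is as follows. The first $s$ iterations have total step size about $a\ln s$, and $s$ consecutive outliers can carry the iterate that far from the solution. This has probability $\exp(-s^{1+o(1)})$. The nonlinearity then limits the speed of the return. Moreover, the outliers can push along a straight line, whereas the return follows a descent path, which may be $\Lambda$ times longer. The method therefore needs about $s^{1+\Lambda}$ iterations to recover.

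We establish three results. First, no other way of failing is substantially more likely, so the failure probability is $\exp(-t^{1/(1+\Lambda)+o(1)})$. For joint nonlinearities we treat all smooth strongly convex costs. For component-wise ones we treat asymptotically quadratic costs, which include the regularized quadratic and logistic losses. Second, for clipping and normalization under power-law noise, we determine the leading term of the log-probability, including its constant. Third, for quadratic costs we obtain a full large deviations principle (LDP) with a formula for the rate function.

Technically, we use the ODE method of stochastic approximation, e.g., [12]. The difficulty is that a constant error in the return time changes the log-probability by a constant factor. The return time must thus be tracked to accuracy $o(1)$ over a diverging horizon. We do so by proving that it is a globally Lipschitz function of the starting point, and by showing that the outliers can be moved to the beginning of the run.

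Several works study tails of SGD. Reference [2] obtains decay at speed $t$ for linear SGD with light-tail noise. For the framework of [1], reference [3] gives a large deviations upper bound at speed $\sqrt t/\ln t$ for the best iterate on non-convex costs, with steps of order $t^{-3/4}$. Reference [4] gives best-iterate upper bounds for linear and clipped SGD, together with a worst-case lower bound. Exact tail laws for constant-step SGD with infinite-variance noise are derived in [5], and Weibull-type tails under multiplicative noise in [6]. These works do not identify the tail of the last iterate of the method considered here.

The closest earlier work is one-dimensional. Large deviations of the scalar Robbins–Monro process were studied by Woodroofe [7] and by Komlós and Révész [8]. To our knowledge, stretched exponential bounds for bounded regression functions originate in [8], and we claim no novelty for that form of decay. In dimension one $\Lambda=1$, so the geometric effect is absent. Counting the outliers needed for a failure is an idea familiar from robust statistics [9] and from the metastability of clipped SGD [10]. Lengths of gradient paths are studied in deterministic optimization, e.g., [11]. We are not aware of an earlier link between these lengths and failure probabilities.

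**Paper organization.** Section 2 describes the model. Section 3 presents the tail exponent, and Section 4 the exact asymptotics. Sections 5 and 6 contain the respective proofs. Section 7 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\|x\|_H^2=x^\top Hx$. The Jacobian is denoted by $D$ and Euler's constant by $\gamma$. Positive constants $c,C$ may change between occurrences. They may depend on the model and on the error level $\epsilon$, but not on $t$.

## 2 Problem Model and the Noiseless Descent Paths

We minimize $f:\mathbb R^d\to\mathbb R$ by the recursion
$$x^{t+1}=x^t-\alpha_t\Psi(\nabla f(x^t)+\nu^t),\qquad \alpha_t=\frac a{t+1},\tag{2.1}$$
where $a>0$ and $x^0$ is deterministic.

**Assumption 1 (Cost).** The function $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

We put $\kappa=L/\mu$, place the origin at the minimizer, and take $f(0)=0$. We call $f$ *asymptotically quadratic* if $\nabla f(x)=Hx+o(\|x\|)$ as $\|x\|\to\infty$, for a symmetric matrix $H$. The spectrum of $H$ then lies in $[\mu,L]$.

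**Assumption 2 (Nonlinearity).** There is a nondecreasing $h:[0,\infty)\to[0,1]$ with $h(r)\to1$ as $r\to\infty$, such that one of the following holds.

- **(J)** *Joint case:* $\Psi(w)=h(\|w\|)\,w/\|w\|$ and $\Psi(0)=0$.
- **(C)** *Component-wise case:* $[\Psi(w)]_i=h(|w_i|)\,\mathrm{sign}(w_i)$, and $f$ is asymptotically quadratic.

Every nonzero bounded nonlinearity of [1] has one of these two forms once its saturation level is absorbed into $a$.

**Assumption 3 (Gradient noise).** The vectors $\nu^t$ are i.i.d., with a density satisfying $p(u)=p(-u)$ and $p(u)\ge\exp(-C(1+\|u\|)^q)$ for some $C,q>0$.

No moments are required. Gaussian, Student and Cauchy noises are all allowed. We define
$$\phi(w)=\mathbb E\,\Psi(w+\nu^0),\qquad \tau_t=\sum_{k<t}\alpha_k=a(\ln t+\gamma)+o(1),\qquad P_t(\epsilon)=\mathbb P(f(x^t)>\epsilon).$$

Far from the solution, the nonlinearity is saturated. We describe the resulting motion by a set $K$ of attainable velocities and a flow $S_\tau$.

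- In case (J), $K$ is the Euclidean unit ball. With $v=\nabla f/\|\nabla f\|$, the curve $S_\tau x$ solves $\dot y=-v(y)$, $y(0)=x$, and stops at the origin. This is gradient flow parametrized by arc length.
- In case (C), $K=[-1,1]^d$. The curve $S_\tau x$ solves $\dot y\in-\mathrm{Sign}(Hy)$, $y(0)=x$, where $\mathrm{Sign}$ is the subdifferential of $\|\cdot\|_1$. This is the subgradient flow of the convex function $\|Hy\|_1$ in the inner product given by $H$, so it has a unique solution [13].

Let $\ell(x)$ be the time at which $S_\tau x$ reaches the origin, and let $\ell^*(R)=\sup_{x\in RK}\ell(x)$. Along the flow, $\sqrt{2f}$ in case (J), and $\|\cdot\|_H$ in case (C), decrease at rate at least $\sqrt\mu$. Also, the velocity lies in $K$. Hence
$$\ell(x)\le\sqrt\kappa\,\|x\|,\qquad \ell^*(R)\ge R.\tag{2.2}$$
The function $\ell^*$ is continuous, by Lemma 5.4 in case (J) and by homogeneity in case (C). The *path length ratio* is
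$$\Lambda=\lim_{R\to\infty}\ell^*(R)/R,$$
when the limit exists. It exists for every asymptotically quadratic cost, and then equals the value of $\ell^*(1)$ for the quadratic $\frac12x^\top Hx$. This follows from homogeneity and Lemma 5.4.

## 3 Main results: The Tail Exponent

Let $\rho_t$ be the unique solution of
$$\rho+\ell^*(\rho)=a\ln t.\tag{3.1}$$
The left side is the longest duration of an excursion that goes straight out to distance $\rho$ and returns along a descent path.

**Theorem 3.1 (Tail exponent).** *Let Assumptions 1–3 hold. For all $a>0$, $\epsilon>0$ and $x^0$,*
$$\ln\big(-\ln P_t(\epsilon)\big)=\rho_t/a+o(\ln t).$$
*In particular, whenever $\Lambda$ exists,*
$$P_t(\epsilon)=\exp\big(-t^{\,1/(1+\Lambda)+o(1)}\big).$$

By (2.2), $1\le\Lambda\le\sqrt\kappa$ in case (J), and $1\le\Lambda\le\sqrt{\kappa d}$ in case (C).

The theorem says that reaching a fixed accuracy with confidence $1-\delta$ takes $(\ln(1/\delta))^{1+\Lambda+o(1)}$ iterations. It also limits high-probability analyses of (2.1). A bound $f(x^t)\le C\ln^k(1/\delta)/t$, holding with probability $1-\delta$ for all $t$ and all small $\delta$, requires $k\ge1+\Lambda\ge2$. These conclusions hold even for Gaussian noise, where linear SGD has exponentially small tails [2].

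**Example 3.1 (Regularized logistic loss).** Here $\nabla f(x)=\mu x+O(1)$, so $H=\mu I$ and $\Lambda=1$ in both cases. The failure probability is $\exp(-t^{1/2+o(1)})$.

**Example 3.2 (Quadratic costs, joint nonlinearities).** For $f(x)=\frac12x^\top Hx$,
$$\Lambda=\max_{\|\theta\|=1}\int_0^\infty\|He^{-uH}\theta\|\,du.$$
Unless $H$ is a multiple of $I$, some gradient path is curved, so the exponent is strictly below $1/2$. For $H=\mathrm{diag}(1,\kappa)$ and $\kappa\to\infty$, the path from $\theta$ has limiting length $|\theta_1|+|\theta_2|$, and the exponent tends to $\sqrt2-1$. Over all dimensions, the largest $\Lambda$ for quadratics is of order $\sqrt{\ln\kappa}$ [11]. The worst exponent is therefore of order $1/\sqrt{\ln\kappa}$.

For component-wise nonlinearities, the dependence on the dimension cannot be removed.

**Theorem 3.2 (Component-wise versus joint nonlinearities).** *For arbitrarily large $d$, there is a quadratic cost on $\mathbb R^d$ with $\kappa\le3$ for which $\Lambda\ge(d/2)^{1/12}$ in case (C), while $\Lambda\le\sqrt3$ in case (J).*

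## 4 Main results: Exact Asymptotics for Joint Nonlinearities

We now resolve the factor $t^{o(1)}$ in Theorem 3.1. This is where the noise tail enters.

**Assumption 4.** Case (J) holds, and $h(r)=1$ for all large $r$. For some $\beta'\ge\beta>1$,
$$\mathbb P(\|\nu^0\|>r)\le Cr^{-\beta},\qquad c(1+\|u\|)^{-d-\beta'}\le p(u)\le C(1+\|u\|)^{-\beta}.$$

Clipping and normalization satisfy the condition on $h$. If $p(u)$ is of exact order $(1+\|u\|)^{-d-\beta}$, as for multivariate Student noise, then $\beta'=\beta$. The running example of [1] has independent components with density $\frac{\alpha-1}2(1+|u|)^{-\alpha}$, $\alpha>2$. It satisfies the assumption with $\beta=\alpha-1$ and $\beta'=d\beta$.

Under Assumption 4, $\phi$ is Lipschitz (Lemma 6.1). Let $Y_\tau$ be the flow of the mean-field equation $\dot y=-\phi(\nabla f(y))$, and put
$$T_\epsilon(x)=\inf\{\tau\ge0:f(Y_\tau x)\le\epsilon\},\qquad \Gamma(R)=R+\max_{\|x-x^0\|\le R}T_\epsilon(x).$$
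For large $t$, define the deterministic numbers $R_t$ and $s_t$ by
$$\Gamma(R_t)=\tau_t,\qquad s_t=\exp(R_t/a-\gamma).\tag{4.1}$$
In the proof, $s_t$ appears as the number of outliers that cause a failure at time $t$.

**Theorem 4.1 (Exact log-asymptotics).** *Let Assumptions 1–4 hold. For all $a>0$, $\epsilon>0$ and $x^0$, we have $s_t=\Theta(e^{\rho_t/a})$ and*
$$\beta\le\liminf_{t\to\infty}\frac{-\ln P_t(\epsilon)}{s_t\ln\ln t}\le\limsup_{t\to\infty}\frac{-\ln P_t(\epsilon)}{s_t\ln\ln t}\le\beta'.$$
*In particular, if $\beta'=\beta$, then $-\ln P_t(\epsilon)=(\beta+o(1))\,s_t\ln\ln t$.*

**Theorem 4.2 (LDP: Quadratic costs).** *Let Assumptions 1–4 hold with $\beta'=\beta$ and $f(x)=\frac12x^\top Hx$. Let $\mathcal M$ be the set of unit vectors $\theta$ with $\ell(\theta)=\Lambda$. For $\theta\in\mathcal M$, the limit*
$$c_\epsilon(\theta)=\lim_{r\to\infty}\,[T_\epsilon(r\theta)-\Lambda r]$$
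*exists, and*
$$\lim_{t\to\infty}\frac{-\ln P_t(\epsilon)}{t^{1/(1+\Lambda)}\ln\ln t}=I(\epsilon):=\beta\exp\left(-\frac{a\Lambda\gamma+\max_{\theta\in\mathcal M}\,[\Lambda\,\theta^\top x^0+c_\epsilon(\theta)]}{a(1+\Lambda)}\right).$$
*With $I(0)=0$, the function $I$ is a continuous increasing bijection of $[0,\infty)$. The sequence $f(x^t)$ satisfies the LDP with speed $t^{1/(1+\Lambda)}\ln\ln t$ and rate function $I$.*

**Example 4.1.** Take $d=1$, $f(x)=x^2/2$, $\Psi=\mathrm{sign}$ and $p(u)=(1+|u|)^{-3}$. For $w>0$ we have $1/\phi(w)=1+1/(w(w+2))$. For $\epsilon=r^2/2$, integration gives $c_\epsilon(\pm1)=-r+\frac12\ln(1+2/r)$. Therefore
$$-\ln\mathbb P(|x^t|>r)\sim2e^{-\gamma/2}\,e^{(r-|x^0|)/(2a)}\Big(\frac r{r+2}\Big)^{1/(4a)}\sqrt t\,\ln\ln t.$$
By comparison, for $a>1/4$, [1, Theorem 3.3] gives a normal limit for $\sqrt t\,x^t$ with variance $a^2/(4a-1)$. That limit does not depend on the initial point, whereas the rate function does.

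## 5 Intermediate results and proofs: The Tail Exponent

Assumptions 1–3 hold throughout this section, and $\epsilon>0$ is fixed.

### 5.1 Intermediate results

**Lemma 5.1.** *The map $\phi$ is odd, uniformly continuous and takes values in $K$. For every $r>0$,*
$$\inf_{\|w\|\ge r}w^\top\phi(w)/\|w\|>0.$$
*As $\|w\|\to\infty$, we have $\phi(w)-w/\|w\|\to0$ in case (J), and $\|w\|_1-w^\top\phi(w)=o(\|w\|)$ in case (C).*

*Proof.* The first claims hold because $\phi$ is the convolution of an odd $K$-valued map with a symmetric density.

The map $\Psi$ is a subgradient of an even, coercive, convex function $U$, namely $\int_0^{\|w\|}h$ or $\sum_i\int_0^{|w_i|}h$. Hence $\Psi$ and $\phi$ are monotone. For $w\ne0$,
$$2w^\top\phi(w)=\int w^\top[\Psi(u+w)-\Psi(u-w)]\,p(u)\,du.$$
The integrand is nonnegative, and it vanishes only if $U$ is affine on $[u-w,u+w]$. If this held for almost every $u$, it would hold for every $u$ by continuity. Then $U$ would be affine on the line $\mathbb Rw$, contradicting coercivity. Thus $w^\top\phi(w)>0$. The infimum is positive by compactness of the sphere $\|w\|=r$ and monotonicity along rays.

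The limits follow from dominated convergence. In case (C), we use that $\phi_i(w)$ depends only on $w_i$ and tends to $\pm1$ as $w_i\to\pm\infty$. $\Box$

An *$\eta$-path* is a pair of curves $(z,\tilde z)$ on $[0,\infty)$, with $z$ Lipschitz and $\tilde z$ measurable, such that
$$\dot z=-\phi(\nabla f(\tilde z))\ \text{ a.e.},\qquad \sup_\tau\|\tilde z-z\|\le\eta,\qquad\int_0^\infty\|\tilde z-z\|\,d\tau\le\eta.$$
Given $n\ge1$, put $\tilde z(\tau)=x^k$ for $\tau_k\le\tau_n+\tau<\tau_{k+1}$. Let $\mathcal G(n,\eta)$ be the event that this curve $\tilde z$ belongs to an $\eta$-path.

**Lemma 5.2.** *For all $n\ge1$ and $\eta\in(0,1]$, conditionally on $\nu^0,\dots,\nu^{n-1}$, the event $\mathcal G(n,\eta)$ has probability at least $1-Ce^{-c\eta^2n}$.*

*Proof.* Let $\eta'$ be a small constant multiple of $\eta$. We may assume $\eta'^2n\ge1$, since otherwise the claim holds after enlarging $C$.

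The vectors $\xi^k=\Psi(\nabla f(x^k)+\nu^k)-\phi(\nabla f(x^k))$ are bounded martingale differences. By the maximal Azuma–Hoeffding inequality, for each $j\ge0$ the bound
$$\max_{2^jn\le k<2^{j+1}n}\Big\|\sum_{i=2^jn}^{k}\alpha_i\xi^i\Big\|\le\eta'2^{-j/4}$$
fails with conditional probability at most $2d\exp(-c\eta'^22^{j/2}n)$. These probabilities sum to at most $Ce^{-c\eta'^2n}$.

If all the bounds hold, then $\zeta^k=\sum_{i\ge k}\alpha_i\xi^i$ satisfies $\|\zeta^k\|\le C\eta'(n/k)^{1/4}$ for $k\ge n$. The points $z^k=x^k-\zeta^k$ obey $z^{k+1}=z^k-\alpha_k\phi(\nabla f(x^k))$. Let $z$ be their linear interpolation. On the $k$-th interval,
$$\|\tilde z-z\|\le\|\zeta^k\|+C\alpha_k\le C\eta'(n/k)^{1/4}.$$
Since $\sum_{k\ge n}\alpha_k(n/k)^{1/4}\le C$, the pair $(z,\tilde z)$ is an $\eta$-path. $\Box$

**Lemma 5.3.** *There is $\eta_0\in(0,1]$, with $\eta_0\sqrt{L/2}\le\sqrt\epsilon/2$, such that along every $\eta_0$-path*
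$$\tfrac d{d\tau}\sqrt{f(z)}\le-c\quad\text{for a.e. }\tau\text{ with }f(z)\ge\epsilon/4.$$
*Consequently, for any $\sigma\ge0$, we have $f(\tilde z(\tau))\le\epsilon$ for all $\tau\ge\sigma+C\|z(\sigma)\|$.*

*Proof.* Away from the origin, $\|\nabla\sqrt f\|$ lies between $\sqrt{\mu/2}$ and $\sqrt{L/2}$. By Lemma 5.1, $(\nabla\sqrt f)^\top\phi(\nabla f)\ge2c$ on $\{f\ge\epsilon/4\}$. By uniform continuity, evaluating $\phi\circ\nabla f$ at $\tilde z$ instead of $z$ changes this by at most $c$ when $\eta_0$ is small.

Thus $\sqrt{f(z)}$ reaches $[0,\sqrt\epsilon/2]$ within time $\sqrt{f(z(\sigma))}/c$ after $\sigma$, and stays there. From then on, $\sqrt{f(\tilde z)}\le\sqrt\epsilon$. $\Box$

**Lemma 5.4.** *In case (J), $\ell$ is $\kappa$-Lipschitz and each $S_\tau$ is $(1+\kappa)$-Lipschitz. Let $z$ be a Lipschitz curve that avoids the origin on $[0,\tau)$, and put $E=\int_0^\tau\|\dot z+v(z)\|$. Then*
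$$\|z(\tau)-S_\tau z(0)\|\le(1+\kappa)E,\qquad|\ell(z(\tau))-\ell(z(0))+\tau|\le\kappa E.\tag{5.1}$$
*If $f$ is asymptotically quadratic, then $\ell(x)=\ell_H(x)+o(\|x\|)$, where $\ell_H$ is the path length for $\frac12x^\top Hx$.*

*Proof.* Let $X_u$ be the usual gradient flow, so that $\|X_ux-X_ux'\|\le e^{-\mu u}\|x-x'\|$. The length travelled up to time $u$ is the integral of $\|\nabla f\|$ along the flow. For the two trajectories, these lengths differ by at most $\kappa\|x-x'\|$, for every $u\le\infty$. This proves the claim on $\ell$.

If $\tau<\ell(x)$, choose $u$ with $X_ux=S_\tau x$. Then $X_ux'=S_{\tau'}x'$ with $|\tau-\tau'|\le\kappa\|x-x'\|$, which gives the claim on $S_\tau$. If $\tau\ge\ell(x)$, then $S_\tau x=0$ and $\|S_\tau x'\|\le(\ell(x')-\tau)_+\le\kappa\|x-x'\|$.

For (5.1) we use the standard error estimate for Lipschitz semigroups, cf. [14]. For a.e. $u$,
$$\|z(u+\delta)-S_\delta z(u)\|=\delta\|\dot z(u)+v(z(u))\|+o(\delta)\qquad(\delta\downarrow0).$$
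So the Lipschitz maps $u\mapsto S_{\tau-u}z(u)$ and $u\mapsto\ell(z(u))+u$ have derivatives bounded by $(1+\kappa)\|\dot z+v(z)\|$ and $\kappa\|\dot z+v(z)\|$, respectively. Integration gives (5.1).

Finally, apply the second bound in (5.1), for the quadratic, to a descent path of $f$. The two unit vector fields differ by $o(1)$ at infinity, and by (2.2) the path spends time at most $\sqrt\kappa\,r$ in the ball of radius $r$. Hence $E=o(\|x\|)$. $\Box$

**Lemma 5.5.** *Let $R\to\infty$. Consider points $x$ with $\|x\|=O(R)$, and $\eta_0$-paths with $\|\tilde z(0)-x\|=o(R)$. Then*
$$f(\tilde z(\tau))>\epsilon\ \text{ for }0\le\tau\le\ell(x)-o(R),\qquad f(\tilde z(\tau))\le\epsilon\ \text{ for }\tau\ge\ell(x)+o(R).$$
*The error terms are uniform over all points and paths that satisfy the two given bounds.*

*Proof.* Let $\sigma$ be the first time at which $\|z\|\le\sqrt R$. By Lemma 5.3, $\sigma=O(R)$, and hence $\|z\|=O(R)$ on $[0,\sigma]$. We claim that
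$$\sup_{\tau\le\sigma}\|z(\tau)-S_\tau x\|=o(R).\tag{5.2}$$

In case (J), Lemma 5.1 gives $\|\dot z+v(z)\|=o(1)$ before time $\sigma$. So (5.2) follows from Lemma 5.4.

In case (C), put $y=S_\tau x$, $m=-\dot y\in\mathrm{Sign}(Hy)$ and $g=\nabla f(\tilde z)$. Both $m$ and $\phi(g)$ lie in $K$. Hence $(Hy)^\top(m-\phi(g))\ge0$ and $g^\top m\le\|g\|_1$. It follows that
$$\tfrac12\tfrac d{d\tau}\|z-y\|_H^2=(Hz-Hy)^\top(m-\phi(g))\le2\|Hz-g\|_1+\|g\|_1-g^\top\phi(g).$$
The right side is $o(R)$, by Assumption 2 and Lemma 5.1. Integrating over time $O(R)$ proves (5.2).

By (2.2) and (5.2), $(\ell(x)-\sigma)_+=\ell(S_\sigma x)=o(R)$. Since $f(\tilde z)>\epsilon$ before time $\sigma$ when $R$ is large, the first claim follows. At time $\min(\sigma,\ell(x))$ we have $\|z\|=o(R)$, so Lemma 5.3 gives the second claim. $\Box$

### 5.2 Proof of Theorem 3.1

Put $R=\ln t$ and fix $\delta\in(0,1)$. By (2.2), $cR\le\rho_t\le aR/2$.

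*Upper bound on $P_t$.* Let $n=\lceil e^{(1-\delta)\rho_t/a}\rceil$. For large $t$ and every noise realization, $x:=x^n-x^0$ lies in $\tau_nK\subset\rho_tK$. By (3.1),
$$\tau_t-\tau_n=\ell^*(\rho_t)+\delta\rho_t+O(1)\ge\ell(x)+\delta\rho_t-O(1).$$
On $\mathcal G(n,\eta_0)$, Lemma 5.5 gives $f(x^t)\le\epsilon$. Thus $P_t(\epsilon)\le Ce^{-cn}$ by Lemma 5.2.

*Lower bound on $P_t$.* Now let $n=\lceil e^{(1+\delta)\rho_t/a}\rceil$, which is less than $t$ for large $t$. Choose $x\in\rho_tK\subset\tau_nK$ with $\ell(x)\ge\ell^*(\rho_t)-1$. Write $x/\tau_n=\sum_{j=0}^d\lambda_j\theta_j$ as a convex combination of extreme points of $K$. Split $\{0,\dots,n-1\}$ into consecutive blocks whose step sizes sum to $\lambda_j\tau_n+O(1)$.

Consider the event that $\|\nu^k+R^2\theta_j\|\le1$ for every $j$ and every $k$ in block $j$. By Assumption 3, it has probability at least $\exp(-CnR^{2q})$. We always have $\|\nabla f(x^k)\|=O(R)$ for $k<n$. So on this event $\Psi(\nabla f(x^k)+\nu^k)=-\theta_j+o(1)$ uniformly, and $x^n=x+o(R)$.

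Conditionally on this event, $\mathcal G(n,\eta_0)$ has probability at least $1/2$ for large $t$. Since $\tau_t-\tau_n\le\ell(x)-\delta\rho_t+O(1)$, Lemma 5.5 then gives $f(x^t)>\epsilon$. Thus $P_t(\epsilon)\ge\frac12\exp(-CnR^{2q})$.

Taking logarithms twice in both bounds and letting $\delta\downarrow0$ proves the theorem. $\Box$

**Remark.** The effect is tied to the schedule $a/(t+1)$. Take instead $\alpha_t=a/(t+1)^r$ with $1/2<r<1$, and let $n=\lceil\delta t\rceil$. Since $\sum_{k\ge n}\alpha_k^2=O(t^{1-2r})$, the construction in Lemma 5.2 gives $\sup\|\tilde z-z\|\le\eta_0$ outside an event of probability $C\exp(-ct^{2r-1})$. Lemma 5.3 uses only this supremum bound. For small fixed $\delta$, the remaining time $\tau_t-\tau_n$ exceeds the return time $C\|z(0)\|$, so $P_t(\epsilon)\le C\exp(-ct^{2r-1})$. Every $r\in(3/4,1)$ therefore gives a lighter tail than $r=1$.

### 5.3 Proof of Theorem 3.2

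Divide the coordinates into blocks $j=1,\dots,k$ of sizes $400^{k-j}$, so that $d\le2\cdot400^{k-1}$. Let $u_j$ be the indicator vector of block $j$, scaled to unit norm, and set
$$H=I-\tfrac14\sum_{j<k}(u_ju_{j+1}^\top+u_{j+1}u_j^\top).$$
The spectrum of $H$ lies in $[1/2,3/2]$. This gives $\kappa\le3$, and (2.2) gives the claim for case (J).

In case (C), start the flow at the all-ones vector $\mathbf 1\in K$. By uniqueness and symmetry, it is constant on each block, with values $y_j(\tau)$ satisfying $|y_j|\le1+\tau$. With $y_0=y_{k+1}=0$, the entries of $Hy$ on block $j$ equal
$$y_j-5y_{j-1}-y_{j+1}/80.$$

Put $Q=10/(6+1/80)$. We show by induction that $y_j(\tau)=1+\tau$ as long as $1+\tau\le Q^{j-1}$. For $j=1$ this is the initial condition. If it holds for $j$, then the unit speed limit gives
$$y_j(\tau)\ge\min\{1+\tau,\ 2Q^{j-1}-(1+\tau)\}.$$
The entries of $Hy$ on block $j+1$ are at most $\frac{81}{80}(1+\tau)-5y_j$, which is negative while $1+\tau<Q^j$. Hence $\dot y_{j+1}=1$ during that time, completing the induction.

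So $y_k$ reaches $Q^{k-1}$, and $\Lambda\ge\ell(\mathbf 1)\ge Q^{k-1}$. Since $Q^{12}>400$, we obtain $\Lambda\ge(d/2)^{1/12}$. $\Box$

## 6 Intermediate results and proofs: Exact Asymptotics

Assumptions 1–4 hold throughout this section. We write $T=T_\epsilon$ and $\Psi_\infty(w)=w/\|w\|$, and we fix $0<b<\min(1,\beta-1)$.

### 6.1 Intermediate results

**Lemma 6.1.** *The map $\phi$ is Lipschitz. As $\|w\|\to\infty$, both $\phi(w)-\Psi_\infty(w)$ and its a.e. defined Jacobian are $O(\|w\|^{-1-b})$.*

*Proof.* For large $\|w\|$ and $\|\nu\|\le\|w\|/2$,
$$\Psi(w+\nu)=\Psi_\infty(w)+D\Psi_\infty(w)\nu+O(\|\nu\|^2/\|w\|^2).$$
By symmetry of the noise, the linear term integrates to zero over this event. Hence
$$\|\phi(w)-\Psi_\infty(w)\|\le C\,\mathbb E\min(1,\|\nu\|^2/\|w\|^2)\le C\,\mathbb E\|\nu\|^{1+b}\,\|w\|^{-1-b}.$$

For the Jacobian, write $\Psi=\Psi_0+\Psi_1$, where $\Psi_1$ is smooth and equals $\Psi_\infty$ outside a ball. Then $\Psi_0$ has compact support. It also has bounded variation, because $\Psi$ is a.e. the gradient of a convex function. So $D\Psi_0$ is a finite, compactly supported measure, and its convolution with $p$ is bounded by $C(1+\|w\|)^{-\beta}$.

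The remaining part, $\mathbb E\,D\Psi_1(w+\nu)$, is bounded. For large $\|w\|$, it differs from $D\Psi_\infty(w)$ by at most $C\,\mathbb E\|\nu\|/\|w\|^2+C\,\mathbb P(\|\nu\|>\|w\|/2)$. $\Box$

**Lemma 6.2.** *The function $T$ is globally Lipschitz, and $T-\ell$ is bounded. For large $\rho$ and all $x$ with $\ell(x)\ge\rho$,*
$$\big|(T-\ell)(x)-(T-\ell)(S_{\ell(x)-\rho}\,x)\big|\le C\rho^{-b}.\tag{6.1}$$

*Proof.* Lemma 5.3 applies to mean-field trajectories and gives
$$T(x)\le C\big(\sqrt{f(x)}-\sqrt\epsilon\big)_+\le C\|x\|.\tag{6.2}$$
If $T(x)\le T(x')$, then (6.2) and Gronwall's inequality give
$$T(x')-T(x)=T(Y_{T(x)}x')\le C\|Y_{T(x)}x'-Y_{T(x)}x\|\le Ce^{CT(x)}\|x-x'\|.$$
So $T$ is Lipschitz on bounded sets.

For the global bound, we change time. Put $F(w)=\|w\|\phi(w)-w$. The solutions of
$$dy/du=-\nabla f(y)-F(\nabla f(y))$$
trace the mean-field trajectories, and the original time equals $\int\|\nabla f(y)\|\,du$. By Lemma 6.1, $DF\to0$ at infinity. Choose $r>\epsilon+1$ such that $F\circ\nabla f$ is locally $\mu/2$-Lipschitz on $\{f>r-1\}$.

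Let $f(x)>r$, and let the solution $y$ started at $x$ reach the level $r$ at time $u_0$. Let $y'$ be the solution started at a sufficiently close point $x'$. Strong convexity gives $\|y(u)-y'(u)\|\le e^{-\mu u/2}\|x-x'\|$ on $[0,u_0]$. The original times elapsed by $u_0$ thus differ by at most $2\kappa\|x-x'\|$. Both endpoints lie in the fixed bounded set $\{f\le r+1\}$, where $T$ is Lipschitz. Hence $|T(x)-T(x')|\le C\|x-x'\|$ with $C$ independent of $x$, and $T$ is globally Lipschitz.

Now let $f(x)>\epsilon$ and $y(\tau)=Y_\tau x$. For $\tau\le T(x)$, the bounds $f(y)\ge\epsilon$ and (6.2) give $\|y(\tau)\|\ge c(1+T(x)-\tau)$. By Lemma 6.1,
$$\int_0^\tau\|\dot y+v(y)\|\le C(1+T(x)-\tau)^{-b}.$$
With $\tau=T(x)$, the second bound in (5.1) shows that $T-\ell$ is bounded. With $\tau=\ell(x)-\rho$, the first bound gives $\|Y_\tau x-S_\tau x\|\le C\rho^{-b}$. Since $T(x)=\tau+T(Y_\tau x)$ and $\ell(x)=\tau+\ell(S_\tau x)$, we obtain (6.1). $\Box$

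**Lemma 6.3.** *Let $\eta\le\eta_0$ and $t\ge n$. On $\mathcal G(n,\eta)$,*
$$\tau_n+T(x^n)>\tau_t+C\eta\ \Rightarrow\ f(x^t)>\epsilon,\qquad \tau_n+T(x^n)<\tau_t-C\eta\ \Rightarrow\ f(x^t)\le\epsilon.$$

*Proof.* Let $\sigma$ be the first time at which $f(z)\le\epsilon$. The function $T$ is Lipschitz, and on $\{f>\epsilon\}$ it decreases at unit rate along the mean field. As in the proof of (5.1), for a.e. $\tau<\sigma$,
$$\big|\tfrac d{d\tau}T(z)+1\big|\le C\|\phi(\nabla f(\tilde z))-\phi(\nabla f(z))\|\le C\|\tilde z-z\|.$$
Integration gives $|\sigma-T(x^n)|\le C\eta$.

By Lemma 5.3, $\sqrt{f(z(\tau))}\ge\sqrt\epsilon+c(\sigma-\tau)$ for $\tau<\sigma$. Likewise, $\sqrt{f(z(\tau))}\le\max\{\sqrt\epsilon/2,\ \sqrt\epsilon-c(\tau-\sigma)\}$ for $\tau\ge\sigma$. Replacing $z$ by $\tilde z$ changes $\sqrt f$ by at most $\eta\sqrt{L/2}\le\sqrt\epsilon/2$. Taking $\tau=\tau_t-\tau_n$ proves both implications. $\Box$

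### 6.2 Proof of Theorem 4.1

Write $R=R_t$ and $s=s_t$. By Lemmas 5.4 and 6.2, $\Gamma(r)=r+\ell^*(r)+O(1)$. Both $\Gamma(r)-r$ and $\ell^*(r)$ are nondecreasing, so $R=\rho_t+O(1)$. Consequently,
$$s=\Theta(e^{\rho_t/a})=O(\sqrt t),\qquad \ln R\sim\ln\ln t,\qquad\tau_t\ge2R-O(1).$$
Also, $\tau_n=R+a\ln\lambda+o(1)$ whenever $n/s\to\lambda>0$. Fix $\delta\in(0,1/4)$.

*Upper bound on $P_t$.* Put
$$n_0=\lceil\delta s\rceil,\qquad n_1=\lceil s\ln^2R\rceil,\qquad N=\lceil(1-2\delta)s\rceil,\qquad\eta=(\ln R)^{-1/4}.$$
Call $k\in[n_0,n_1)$ an *outlier* if $\|\nu^k\|>R^{1-\delta}$. The probability of at least $N$ outliers is at most
$$\Big(\frac{en_1}N\Big)^N\big(CR^{-\beta(1-\delta)}\big)^N=\exp\big(-[(1-2\delta)(1-\delta)\beta-o(1)]\,s\ln R\big).\tag{6.3}$$
By Lemma 5.2, $\mathcal G(n_1,\eta)$ fails with probability at most $C\exp(-cs\ln^{3/2}R)$, which is negligible in comparison. By Lemma 6.3, it now suffices to show that fewer than $N$ outliers imply
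$$\tau_{n_1}+T(x^{n_1})\le\tau_t+a\ln(1-\delta)+o(1).\tag{6.4}$$

Let $\mathcal I$ consist of the outliers and all indices $k<n_0$. Collect their steps by setting
$$A=\sum_{k\in\mathcal I}\alpha_k,\qquad x'=x^0-\sum_{k\in\mathcal I}\alpha_k\Psi(\nabla f(x^k)+\nu^k).$$
The step sizes decrease and $|\mathcal I|\le(1-\delta)s+2$. Hence
$$\|x'-x^0\|\le A\le R+a\ln(1-\delta)+o(1).\tag{6.5}$$
Put $W=\tau_{n_1}-\tau_{n_0}=O(\ln\ln R)$ and $\Delta=\tau_{n_1}-A\in[0,W]$. Every $x^k$ with $n_0\le k\le n_1$ lies within distance $W$ of $x'$.

If $\|x'\|<R^{1-\delta/2}$, then (6.2) shows that the left side of (6.4) is $R+o(R)$. Since $\tau_t\ge2R-O(1)$, (6.4) holds.

Otherwise, $\|\nabla f(x')\|\ge\mu R^{1-\delta/2}$. For $k<n_1$ outside $\mathcal I$, we have $\nabla f(x^k)+\nu^k=\nabla f(x')+O(R^{1-\delta})$, and so
$$\Psi(\nabla f(x^k)+\nu^k)=v(x')+O(R^{-\delta/2}).$$
By Lemma 6.1, the same estimate holds for $\phi(\nabla f(y))$ whenever $\|y-x'\|\le W$. Thus both $x^{n_1}$ and $Y_\Delta x'$ equal $x'-\Delta v(x')+o(1)$. The mean-field trajectory from $x'$ stays in $\{f>\epsilon\}$ up to time $\Delta$, so $T(Y_\Delta x')=T(x')-\Delta$. Since $T$ is Lipschitz,
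$$\tau_{n_1}+T(x^{n_1})=A+T(x')+o(1)\le\Gamma(A)+o(1)\le\Gamma(R)-(R-A)+o(1).$$
Together with (6.5), this proves (6.4). Letting $\delta\downarrow0$ in (6.3) gives the bound on the lower limit.

*Lower bound on $P_t$.* Let $n=\lceil(1+\delta)s\rceil$. Wherever $T$ is positive, it strictly increases along the backward mean-field flow. Its maximum over the ball $\|x-x^0\|\le\tau_n$ is therefore attained at a boundary point $\bar x=x^0+\tau_n\theta$, with $\|\theta\|=1$.

Choose $G=CR$ such that always $\|\nabla f(x^k)\|\le G$ for $k<n$. Fix $\eta\le\min(\eta_0,1/4)$ and put $\delta_k=\eta(k+1)/n$. Consider the event
$$\|\nu^k+G\theta/\delta_k\|\le G\quad\text{for all }k<n.$$
By Assumption 4 and $n!\ge(n/e)^n$, its probability is at least
$$\prod_{k<n}cG^{-\beta'}\delta_k^{\,d+\beta'}\ge\exp(-\beta'n\ln R-O(n)).$$

On this event, $\nabla f(x^k)+\nu^k$ lies within $2G$ of $-G\theta/\delta_k$ and has norm at least $2G$. So the nonlinearity is saturated, and its output is within $4\delta_k$ of $-\theta$. It follows that $\|x^n-\bar x\|\le4\sum_{k<n}\alpha_k\delta_k=4a\eta$. Therefore
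$$\tau_n+T(x^n)\ge\Gamma(\tau_n)-C\eta\ge\tau_t+a\ln(1+\delta)-C\eta-o(1).$$
Take $\eta$ small compared with $\delta$. By Lemmas 5.2 and 6.3, we then have $f(x^t)>\epsilon$ with conditional probability tending to one. Hence $-\ln P_t(\epsilon)\le((1+\delta)\beta'+o(1))\,s\ln R$. Letting $\delta\downarrow0$ completes the proof. $\Box$

### 6.3 Proof of Theorem 4.2

Let $\Pi$ be the orthogonal projection onto the eigenspace of the smallest eigenvalue of $H$. We first show that every longest path has a component in this eigenspace.

**Lemma 6.4.** *If $\theta\in\mathcal M$, then $\Pi\theta\ne0$.*

*Proof.* Let $\lambda_0$ be the smallest eigenvalue whose eigenspace is not orthogonal to $\theta$. Suppose that $H$ has an eigenvalue $\lambda<\lambda_0$. The speed $V(u)=\|He^{-uH}\theta\|$ has the form $e^{-\lambda_0u}/m(u)$, with $m$ positive, bounded and nondecreasing.

Move an amount $\delta$ of squared norm from the $\lambda_0$-component of $\theta$ to a $\lambda$-eigenvector. The resulting unit vector has path length
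$$\int_0^\infty\big[V(u)^2+\delta(\lambda^2e^{-2\lambda u}-\lambda_0^2e^{-2\lambda_0u})\big]^{1/2}du.$$
By concavity in $\delta$ and monotone convergence, its right derivative at $\delta=0$ is $(J(\lambda)-J(\lambda_0))/2$, where
$$J(\lambda)=\lambda^2\int_0^\infty e^{-(2\lambda-\lambda_0)u}m(u)\,du.$$
The value $J(\lambda_0)$ is finite. If $2\lambda\le\lambda_0$, then $J(\lambda)=\infty$. Otherwise,
$$J(\lambda)=\frac{\lambda^2}{2\lambda-\lambda_0}\int_0^\infty e^{-u}m\Big(\frac u{2\lambda-\lambda_0}\Big)du>\lambda_0\int_0^\infty e^{-u}m\Big(\frac u{\lambda_0}\Big)du=J(\lambda_0).$$
In both cases the path length increases, contradicting $\theta\in\mathcal M$. $\Box$

*Existence of $c_\epsilon$.* Let $\|x\|\to\infty$ with $x/\|x\|\to\theta\in\mathcal M$, and put $\omega=\Pi\theta/\|\Pi\theta\|$. For fixed $\rho$, the point $S_{\ell(x)-\rho}\,x$ equals $e^{-uH}x$ for some $u\to\infty$, so its direction tends to $\omega$. Its path length is $\rho$. Since $\ell$ is continuous and homogeneous, with $\ell(\omega)=1$, this point converges to $\rho\omega$. By (6.1),
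$$\limsup\big|(T-\ell)(x)-(T(\rho\omega)-\rho)\big|\le C\rho^{-b}.$$
As $\rho$ is arbitrary, $(T-\ell)(x)$ converges, and the limit is $c_\epsilon(\theta)$. The limit is the same along all such sequences $x$, so $c_\epsilon$ is continuous on $\mathcal M$.

*Asymptotics of $\Gamma$.* Put $B=\max_{\theta\in\mathcal M}[\Lambda\theta^\top x^0+c_\epsilon(\theta)]$. We claim that
$$\Gamma(R)=(1+\Lambda)R+B+o(1).\tag{6.6}$$
Uniformly over unit vectors $\theta$, the ray $\{r\theta:r\ge0\}$ leaves the ball $\|x-x^0\|\le R$ at $r=R+\theta^\top x^0+o(1)$. Evaluating $T$ at this point for the best $\theta\in\mathcal M$ gives the lower bound in (6.6).

Conversely, let $x_R$ maximize $T$ over the ball. Since $T-\ell$ is bounded, $\|x_R\|\to\infty$ and every limit point $\theta$ of $x_R/\|x_R\|$ lies in $\mathcal M$. Along a corresponding subsequence,
$$T(x_R)\le\Lambda\|x_R\|+c_\epsilon(\theta)+o(1)\le\Lambda R+\Lambda\theta^\top x^0+c_\epsilon(\theta)+o(1).$$
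This proves (6.6). Solving (4.1) now yields
$$s_t\sim t^{1/(1+\Lambda)}\exp\Big(-\frac{a\Lambda\gamma+B}{a(1+\Lambda)}\Big),$$
and Theorem 4.1 gives the stated limit.

*The LDP.* Let $\epsilon<\epsilon'\le f(x)$. By Lemma 5.3, $T_\epsilon(x)-T_{\epsilon'}(x)\le C(\sqrt{\epsilon'}-\sqrt\epsilon)$, with $C$ uniform for $\epsilon$ bounded away from zero. Also, $\phi$ is Lipschitz with $\phi(0)=0$, so $\frac d{d\tau}f\ge-Cf$ along the mean field. This gives $T_\epsilon(x)-T_{\epsilon'}(x)\ge c\ln(\epsilon'/\epsilon)$, with $c$ independent of $\epsilon$ and $\epsilon'$.

Both bounds pass to $c_\epsilon(\theta)$. Hence $I$ is continuous and strictly increasing, with $I(0+)=0$ and $I(\infty)=\infty$. The LDP upper bound for closed sets follows from the tail limits and the continuity of $I$. For the lower bound, strict monotonicity gives $P_t(\epsilon')=o(P_t(\epsilon))$, so each interval $(\epsilon,\epsilon']$ has exponential rate $I(\epsilon)$. $\Box$

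## 7 Conclusion

Under the step size $a/(t+1)$, the tail of nonlinear SGD is set by early excursions to logarithmic distance, followed by a return along a longest descent path. The exponent $1/(1+\Lambda)$ depends only on the cost at infinity and on whether the nonlinearity is joint or component-wise. In the exact asymptotics, the noise tail contributes the factor $\beta\ln\ln t$, and the initial point contributes a constant factor.

Two cases remain open. We have not determined the exponent for component-wise nonlinearities on costs that are not asymptotically quadratic. For $d>1$, we have not determined the leading constant for component-wise nonlinearities, or for noise with $\beta<\beta'$.

## References

[1] D. Jakovetić, D. Bajović, A. K. Sahu, S. Kar, N. Milošević, and D. Stamenković. Nonlinear gradient mappings and stochastic optimization: A general framework with applications to heavy-tail noise. arXiv:2204.02593, 2022.

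[2] D. Bajović, D. Jakovetić, and S. Kar. Large deviations rates for stochastic gradient descent with strongly convex functions. *AISTATS*, 2023.

[3] A. Armacki, S. Yu, D. Bajović, D. Jakovetić, and S. Kar. Large deviation upper bounds and improved MSE rates of nonlinear SGD: Heavy-tailed noise and power of symmetry. arXiv:2410.15637, 2024.

[4] A. Armacki, D. Bajović, D. Jakovetić, S. Kar, and A. H. Sayed. Tight long-term tail decay of (clipped) SGD in non-convex optimization. arXiv:2602.05657, 2026.

[5] X. Li, Q. Lei, Z. Wei, and W. B. Wu. Exact tail laws for nonlinear SGD with infinite-variance gradients. arXiv:2610.23750, 2026.

[6] Z. Chen, S. T. Maguluri, and M. Zubeldia. Concentration of contractive stochastic approximation: Additive and multiplicative noise. arXiv:2303.15740, 2023.

[7] M. Woodroofe. Normal approximation and large deviations for the Robbins–Monro process. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 21:329–338, 1972.

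[8] J. Komlós and P. Révész. On the rate of convergence of the Robbins–Monro method. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 25:39–47, 1972.

[9] X. He, J. Jurečková, R. Koenker, and S. Portnoy. Tail behavior of regression estimators and their breakdown points. *Econometrica*, 58, 1990.

[10] X. Wang, S. Oh, and C.-H. Rhee. Eliminating sharp minima from SGD with truncated heavy-tailed noise. *ICLR*, 2022.

[11] C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. arXiv:1908.01089, 2019.

[12] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Springer, 1999.

[13] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[14] A. Bressan. *Hyperbolic Systems of Conservation Laws*. Oxford University Press, 2000.
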